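\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{SURE and Sparse Normal Mean Models:\\ A Short Proof of Uniform Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}
This paper gives a short proof of a theorem of Zhang and Bhattacharya on
Stein's unbiased risk estimate (SURE) in sparse normal mean models. For the
posterior mean under a mixture of an atom and a shifted density, their theorem
shows that SURE is consistent at the rate $(\log p)^{3/2}/\sqrt p$, uniformly in
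the mixing weight, the shift and the $p$ unknown means. Our argument uses only
one-variable calculus, the Cauchy--Schwarz inequality and the additivity of
variances. It needs fewer assumptions on the prior, treats the double exponential
density together with the smooth ones, and lowers the exponent $3/2$ to $5/4$.
As a by-product, we show that the exact worst-case order is $\log p/\sqrt p$.

\smallskip
\noindent\textbf{Keywords:} Empirical Bayes, Koksma's inequality, Posterior mean,
Sparse normal mean, SURE

\section{Introduction}
Suppose that we observe
$$X_i=\mu_i+\epsilon_i,\qquad 1\le i\le p,$$
where the errors are independent standard normal variables and
$(\mu_1,\dots,\mu_p)$ is fixed and unknown. When many of the means are expected
to vanish, it is natural to use a Bayes rule for a prior with an atom at zero,
and to let the data choose the hyperparameters. \citet{JS} choose the weight of
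the atom by marginal maximum likelihood. \citet[ZB hereafter]{ZB} add a location
parameter to the density component, and propose to tune the posterior mean by
minimizing the unbiased risk estimate of \citet{Stein}. Their main result,
Theorem 2.2, supports this proposal by showing that SURE is uniformly close to
the risk.

The proof in ZB follows the pattern used by \citet{DJ} for soft thresholding:
Hoeffding's inequality is applied on a fine grid of hyperparameters and combined
with a union bound. Most of the work lies in passing from the grid to the whole
parameter set. This takes perturbation bounds, in both hyperparameters, for the
marginal density and its first two derivatives. The bounds require a Lipschitz
second derivative of the log prior density, so the double exponential prior needs
separate arguments. We know of no other proof of the theorem. Among later works,
\citet{SV} obtain the rate $p^{-1/2}$ for a Gaussian density component with a
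fixed weight and an estimated scale, under a fourth moment condition on the means.
\citet{GIKL} give general bounds in terms of Rademacher complexity, and fast regret
rates for nonparametric SURE minimization when the means are drawn from a
light-tailed distribution.

In this paper, we avoid comparing the mixture at different hyperparameters
altogether. Each summand of SURE is split into two terms. The first is a translate
of one fixed function and does not involve the weight. The second carries the
posterior probability of the atom as a factor. That probability is monotone on
each side of a fixed interval, so the derivative of the second term
\emph{in the observation} has a small norm. One integration by parts then bounds
its contribution, for all hyperparameters at once, by a single random variable
whose second moment is explicit. No grid, union bound, concentration inequality
or entropy estimate is needed.

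The individual tools are classical. Bounding a sampling error by a norm of the
derivative times a discrepancy is the inequality of \citet{Koksma}, with the $L^2$
form due to \citet{Zaremba}; see \citet{BCGT}. Summation by parts plays a similar
role for monotone linear shrinkage in \citet{Li} and \citet{XKB}. The comparison of
a heavy-tailed density with its Gaussian convolution, and the monotonicity of the
posterior odds, go back to Lemma 1 of \citet{JS}. Versions of this monotonicity and
of the tail bound (\ref{tail}) also appear in the appendix of ZB. What we add is the
decomposition that lets these tools replace the grid. All the facts just listed
are proved below in the form we use.

Section \ref{sec:prior} fixes the notation and Section \ref{sec:sure} states the
results. The appendix contains the proofs, and Section \ref{sec:proof} by itself
is a complete proof of the theorem of ZB.

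\section{Sparse normal mean models}
\subsection{Two component mixture priors}\label{sec:prior}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function.
Let $\gamma_0$ be a positive probability density on $\R$ such that, for some
$\Lambda>0$,
\begin{equation}\label{lip}
|\log\gamma_0(u)-\log\gamma_0(u')|\le\Lambda|u-u'|,\qquad u,u'\in\R.
\end{equation}
For $\theta=(w,c)$, the prior $(1-w)\delta_0+w\gamma_0(\cdot-c)$ leads to the
marginal density
$$m(x;\theta)=(1-w)\phi(x)+wg(x-c),\qquad g=\phi*\gamma_0.$$
The prior serves only to define an estimator. All expectations are taken with
the means held fixed.

\subsection{The posterior mean and SURE}\label{sec:sure}
With primes on functions denoting derivatives in $x$, the posterior mean is
$\zeta(x;\theta)=x+m'(x;\theta)/m(x;\theta)$, and its SURE is
$$\hat R(\theta)=\sum_{i=1}^pU(X_i;\theta),\qquad
U(x;\theta)=\{\zeta(x;\theta)-x\}^2+2\zeta'(x;\theta)-1.$$
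Fix $a_1,a_2,a_3>0$. As in ZB, the parameter set and the quantity of interest are
\begin{align*}
\Theta&=\{(w,c):\ 1/(a_1p^{a_2})\le w\le1,\ |c|\le a_3\log p\},\\
\Delta&=\max_{\theta\in\Theta}p^{-1}|\hat R(\theta)-\E\hat R(\theta)|.
\end{align*}
We assume throughout that $p\ge2$ and that $\Theta$ is not empty.

\begin{theorem}\label{thm}
Under (\ref{lip}), there is a constant $C$, depending only on
$\gamma_0,a_1,a_2,a_3$, such that for all $(\mu_1,\dots,\mu_p)\in\R^p$,
$$\E\Delta\le C\,\frac{(\log p)^{5/4}}{\sqrt p}.$$
In particular, $\Delta=O_p((\log p)^{3/2}/\sqrt p)$ uniformly in the means.
\end{theorem}

By Stein's identity, $R(\theta)=\E\hat R(\theta)$ is the squared error risk of the
posterior mean. If $\hat\theta$ minimizes $\hat R$ over $\Theta$, then
$$p^{-1}|\hat R(\hat\theta)-\min_\Theta R|\le\Delta,\qquad
p^{-1}\{R(\hat\theta)-\min_\Theta R\}\le2\Delta,$$
so both quantities tend to zero at the rate in Theorem \ref{thm}.

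\begin{remark}
Theorem \ref{thm} contains Theorem 2.2 of ZB. There, $\gamma_0$ is either double
exponential, or unimodal with $(\log\gamma_0)'$ and $(\log\gamma_0)''$ bounded and
$(\log\gamma_0)''$ Lipschitz. The double exponential density satisfies (\ref{lip}).
In the other case, (\ref{lip}) is the integrated form of the bound on
$(\log\gamma_0)'$, and ZB use it in this form in their Section 5.3. Unimodality and
the two conditions on the second derivative are not needed.
\end{remark}

The estimates behind Theorem \ref{thm} also determine the exact order of $\Delta$.
This refinement plays no part in the proof of the theorem.

\begin{proposition}\label{prop}
Under (\ref{lip}), the following statements hold.
\\(1) $\E\Delta\le C\log p/\sqrt p$ for all mean vectors, with $C$ depending only
on $\gamma_0,a_1,a_2,a_3$.
\\(2) For every sufficiently large $p$, there is a mean vector for which
$$P\left(\Delta\ge\frac{a_2\log p}{4\sqrt p}\right)\ge\frac12.$$
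\end{proposition}

\section{Appendix}
The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on
$\gamma_0,a_1,a_2,a_3$, and $\|\cdot\|_q$ is the $L^q$ norm for Lebesgue measure on
$\R$. For a bounded measurable function $f$, put
$$Z(f)=\frac1{\sqrt p}\sum_{i=1}^p\{f(X_i)-\E f(X_i)\}.$$
By independence,
\begin{equation}\label{var}
\E Z(f)^2=\frac1p\sum_{i=1}^p\operatorname{Var}f(X_i)\le\|f\|_\infty^2.
\end{equation}

\subsection{Proof of Theorem \ref{thm}}\label{sec:proof}
The assumption on the prior enters only through the next lemma. All derivatives
are placed on the Gaussian kernel, which is why $\gamma_0$ need not be smooth.

\begin{lemma}\label{lem}
Let $h=g'/g$. Under (\ref{lip}), $g(y)\gtrsim e^{-\Lambda|y|}$, and $|h|$, $|h'|$,
$|h''|$ are bounded by a constant $K$.
\end{lemma}

\begin{proof}
We have $g^{(j)}(y)=\int\phi^{(j)}(z)\gamma_0(y-z)\,dz$, and (\ref{lip}) gives
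$e^{-\Lambda|z|}\le\gamma_0(y-z)/\gamma_0(y)\le e^{\Lambda|z|}$. Hence
$$g(y)\ge\gamma_0(y)\int\phi(z)e^{-\Lambda|z|}dz,\qquad
|g^{(j)}(y)|\le\gamma_0(y)\int|\phi^{(j)}(z)|e^{\Lambda|z|}dz.$$
The first claim follows from $\gamma_0(y)\ge\gamma_0(0)e^{-\Lambda|y|}$. The second
follows because $h,h',h''$ are polynomials in the bounded ratios $g^{(j)}/g$,
$j=1,2,3$.
\end{proof}

\noindent\emph{Step 1: Decomposition of SURE.}
Fix $\theta\in\Theta$ and define
$$\rho(x)=\frac{(1-w)\phi(x)}{m(x;\theta)}\in[0,1],\qquad v(x)=x+h(x-c).$$
Thus $\rho$ is the posterior probability of the atom. Since
$m'/m=-\rho x+(1-\rho)h(x-c)$ and $\rho'=-\rho\,(x+m'/m)$, we have
\begin{equation}\label{ode}
\zeta=(1-\rho)v,\qquad\rho'=-\rho(1-\rho)v.
\end{equation}
It follows that $\zeta-x=h(x-c)-\rho v$ and $\zeta'=(1-\rho)v'+\rho(1-\rho)v^2$.
Substituting in the definition of $U$ gives
\begin{equation}\label{split}
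U(x;\theta)=s(x-c)+r_\theta(x),\qquad
s=1+h^2+2h',\qquad r_\theta=2\rho\,(xv-v')-\rho^2v^2.
\end{equation}

\medskip
\noindent\emph{Step 2: The derivative of $r_\theta$.}
We show that, uniformly over $\Theta$,
\begin{equation}\label{norms}
\|r_\theta'\|_\infty\lesssim(\log p)^{3/2},\qquad\|r_\theta'\|_1\lesssim\log p.
\end{equation}
By Lemma \ref{lem} and the definition of $\Theta$,
$$\rho(x)\le\frac{\phi(x)}{wg(x-c)}\lesssim p^{a_2+\Lambda a_3}e^{\Lambda|x|-x^2/2}.$$
So if $T=C_0\sqrt{\log p}$ with a large enough constant $C_0$, then $T\ge1$ and
\begin{equation}\label{tail}
\rho(x)\le e^{-|x|}\qquad\text{for }|x|\ge T.
\end{equation}
Together with $\rho\le1$, this yields $(1+|x|)^3\rho\lesssim T^3$ and
$\int(1+|x|)\rho\,dx\lesssim T^2$. Now
$$r_\theta'=2\rho'\,(xv-v'-\rho v^2)+2\rho\,(v+xv'-v''-\rho vv'),$$
and $v-x$, $v'$, $v''$ are bounded by Lemma \ref{lem}. Therefore
$$|r_\theta'|\lesssim(1+x^2)|\rho'|+(1+|x|)\rho.$$
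As $|\rho'|\le(K+|x|)\rho$ by (\ref{ode}), the first bound in (\ref{norms}) follows.

For the second bound, it remains to integrate $(1+x^2)|\rho'|$. The integral over
$[-K,K]$ is at most a constant. On $[K,\infty)$ we have $v\ge0$, hence $\rho'\le0$,
and integration by parts gives
$$\int_K^\infty(1+x^2)|\rho'|\,dx=(1+K^2)\rho(K)+2\int_K^\infty x\rho\,dx\lesssim T^2.$$
On $(-\infty,-K]$ we have $v\le0$, hence $\rho'\ge0$, and the same calculation
applies to $\rho(-x)$. This proves (\ref{norms}).

\medskip
\noindent\emph{Step 3: The contribution of $r_\theta$.}
Let $N(t)=Z(\ind_{(-\infty,t]})$, which does not depend on $\theta$. By (\ref{var})
and translation invariance of Lebesgue measure,
$$\E\|N\|_2^2=\frac1p\sum_{i=1}^p\int\Phi(t-\mu_i)\{1-\Phi(t-\mu_i)\}\,dt
\le\int\Phi(-|t|)\,dt=\E|\epsilon_1|\le1.$$
By (\ref{tail}), $r_\theta$ vanishes at infinity, so
$r_\theta(x)=-\int r_\theta'(t)\ind\{x\le t\}\,dt$. Since $r_\theta'$ is integrable,
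Fubini's theorem gives
\begin{equation}\label{parts}
Z(r_\theta)=-\int r_\theta'(t)N(t)\,dt.
\end{equation}
By (\ref{norms}),
$\|r_\theta'\|_2^2\le\|r_\theta'\|_\infty\|r_\theta'\|_1\lesssim(\log p)^{5/2}$.
The Cauchy--Schwarz inequality now shows that
$$\E\sup_{\theta\in\Theta}|Z(r_\theta)|
\le\sup_{\theta\in\Theta}\|r_\theta'\|_2\;\E\|N\|_2\lesssim(\log p)^{5/4}.$$

\medskip
\noindent\emph{Step 4: The contribution of $s$.}
Both $s$ and $s'$ are bounded by Lemma \ref{lem}, and
$$Z(s(\cdot-c))=Z(s)-\int_0^cZ(s'(\cdot-u))\,du.$$
With $A=a_3\log p$, it follows from (\ref{var}) that
\begin{equation}\label{slab}
\E\sup_{|c|\le A}|Z(s(\cdot-c))|\le\E|Z(s)|+\int_{-A}^A\E|Z(s'(\cdot-u))|\,du
\le\|s\|_\infty+2A\|s'\|_\infty\lesssim\log p.
\end{equation}
By (\ref{split}), $\sqrt p\,\Delta=\max_\Theta|Z(s(\cdot-c))+Z(r_\theta)|$. Adding the
bounds of Steps 3 and 4 gives $\sqrt p\,\E\Delta\lesssim(\log p)^{5/4}$. The
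statement in probability follows from Markov's inequality. \qed

\subsection{Proof of Proposition \ref{prop}}
We begin with (1). By (\ref{parts}) and (\ref{norms}),
$|Z(r_\theta)|\lesssim\|N\|_\infty\log p$. Given (\ref{slab}), it is enough to bound
$\E\|N\|_\infty$ by a constant, which we do by the standard symmetrization argument.
Let $(\tilde X_i)$ be an independent copy of $(X_i)$, and let $(\xi_i)$ be
independent symmetric signs, independent of both. By Jensen's inequality and symmetry,
\begin{align*}
\sqrt p\,\E\|N\|_\infty
&\le\E\sup_t\Big|\sum_{i=1}^p\xi_i\big(\ind\{X_i\le t\}-\ind\{\tilde X_i\le t\}\big)\Big|
\le2\,\E\sup_t\Big|\sum_{i=1}^p\xi_i\ind\{X_i\le t\}\Big|.
\end{align*}
Condition on the $X_i$ and sort them. The last supremum then has the law of
$\max_{k\le p}|S_k|$, where $S_k=\xi_1+\dots+\xi_k$. Doob's inequality gives
$\E\max_{k\le p}S_k^2\le4\E S_p^2=4p$, so $\E\|N\|_\infty\le4$.

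For (2), take $\theta=(w,0)$ with $w=1/(a_1p^{a_2})$, and write $U=U(\cdot;\theta)$.
For large $p$ we have $\rho(0)>1/2$, while $\rho$ vanishes at infinity. Hence
$\rho(t)=1/2$ for some $t=t_p>0$. At this point
$(1-w)\phi(t)=wg(t)\le w\phi(0)$, so for large $p$,
$$t^2\ge2\log(1/w-1)\ge a_2\log p.$$
Fix $z\ne0$. By (\ref{ode}), as $p\to\infty$,
$$\log\frac{\rho(t+z)}{1-\rho(t+z)}=-\int_t^{t+z}v(x)\,dx=-tz+O(1),$$
and thus $\rho(t+z)\to\ind\{z<0\}$. Since $v(t+z)/t\to1$, (\ref{split}) shows that
$$e_p(z):=t^{-2}U(t+z)-\ind\{z<0\}\to0.$$
The functions $e_p$ are uniformly bounded, because
$\|U\|_\infty\le\|s\|_\infty+\|r_\theta'\|_1\lesssim\log p\lesssim t^2$. By dominated
convergence, $\E e_p(\epsilon_1)^2\to0$.

Now let $\mu_i=t$ for all $i$. Then
$$\frac{Z(U)}{t^2}=\frac1{\sqrt p}\sum_{i=1}^p\Big(\ind\{\epsilon_i<0\}-\frac12\Big)
+Z(e_p(\cdot-t)).$$
The last term tends to zero in mean square by the identity in (\ref{var}). By the
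central limit theorem, $Z(U)/t^2$ converges in distribution to a centered normal
variable with variance $1/4$. Since $\sqrt p\,\Delta\ge|Z(U)|$, we conclude that
$$P\left(\Delta\ge\frac{a_2\log p}{4\sqrt p}\right)
\ge P\left(\frac{|Z(U)|}{t^2}\ge\frac14\right)\to2\Phi(-1/2)>\frac12,$$
which proves (2). \qed

\end{document}
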